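\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\title{Why Exponential Gradients Determine Adam's Magnitude Lag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam behaves like a sign method whose step length reacts to changes in gradient
magnitude. A recent theorem identifies the leading reaction as a lag term that
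cancels when $\beta_1=\beta_2$. That theorem concerns the continuous-time limit,
excludes sign changes, and leaves a remainder whose bound depends on the
trajectory. How large can the full reaction be? We give the exact answer. For
discrete, bias-corrected Adam, at every step and for all momentum parameters, the
normalized update is a weighted average of past signs times the update produced
by an exactly exponential gradient, whose rate lies between the smallest and
largest rates observed so far. This mean value theorem has no remainder and no
smoothness or smallness assumption. It gives the exact range of the update under
any bound on the magnitude drift, and shows that among all $\beta_2\ge\beta_1$
the tied choice has the smallest range. It also recovers the earlier expansion
with absolute constants. When signs change, we prove that the cancellation on the
diagonal persists for the mean update, up to an explicit error. It fails for the
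mean square under every stationary sign process that is not constant, and we
determine the parameters at which it occurs instead.
\end{abstract}

\section{Introduction}

Adam \citep{Adam} divides a moving average of the gradient by the square root of
a moving average of its square. The averages forget at rates $\beta_1$ and
$\beta_2$, and the customary values $0.9$ and $0.999$ give them very different
memories. \citet{OG} found that language models train about as well with
$\beta_1=\beta_2$, which has drawn attention to what a difference between the
two memories does.

\citet{FH} gave a dynamical explanation. In the continuous-time Adam flow with
memory times $\tau_1,\tau_2$, on an interval where a gradient coordinate $g$ is
$C^2$ and nonzero, they proved that the normalized update satisfies
\begin{equation}\label{eq:source}
R(t)=\sign(g(t))\bigl(1+(\tau_2-\tau_1)\delta(t)\bigr)+E_R(t),
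\qquad \delta=\frac{d}{dt}\log|g|.
\end{equation}
Their bound on $E_R$ involves $\delta^2$, $\delta'$, the initial state, and
constants that depend on the trajectory. It therefore does not say how far the
update can move from the sign, or whether tying the memories still helps once
$E_R$ is counted. They leave two problems open: controlling $E_R$ more sharply,
and passing through sign changes.

We show that the expansion \eqref{eq:source} comes from an exact law. Let
$\Phi_k(\delta)$ be Adam's update at step $k$ on the gradient $g_i=e^{i\delta}$.
Then any sequence of magnitudes, however irregular, produces the update
$\Phi_k(\delta^*)$ for some $\delta^*$ between its smallest and largest
logarithmic increments. In particular, alternating growth and decay cannot push
the update further than steady growth or steady decay. This reduces an extremal
problem over whole histories to the graph of one elementary function.

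We make three contributions.
\begin{itemize}
\item We prove this mean value theorem for discrete, bias-corrected Adam
(Theorem~\ref{thm:main}). It yields the exact range of the update, the
optimality of the diagonal among $\beta_2\ge\beta_1$ at every step and every
drift level, and the exact drift threshold beyond which Adam ceases to be
uniformly comparable to a sign method (Corollary~\ref{cor:range}).
\item We bound the error made by using the current drift in place of $\delta^*$,
with an asymptotically optimal constant (Theorem~\ref{thm:local}). For the flow
this gives \eqref{eq:source} with absolute constants, and with no dependence on
$\delta'$ on the diagonal (Theorem~\ref{thm:flow}).
\item We extend the law to oscillating and noisy gradients that cross zero
(Theorem~\ref{thm:mean}). We also classify the momentum parameters and
stationary sign processes for which the mean square update has no first-order
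response to magnitudes (Theorem~\ref{thm:energy}).
\end{itemize}

\section{Related Work}

Differential equations for Adam were developed by \citet{DG}, \citet{BB} and
\citet{MWE}. The closest work to ours is \citet{FH}, from which we take the
logarithmic drift and the interpretation of mismatch as a lag. That paper also
gives a first-order discrete expansion and tests it on training gradients. The
difference of the two memory lengths appears earlier in the backward error
analysis of \citet{CKS}, and \citet{CS} study how mini-batch noise alters the
resulting implicit bias. These descriptions of the mismatch are perturbative.
Our main result holds at a fixed step for drifts of any size.

A second group of results holds for arbitrary gradients. Building on the sign
and variance view of \citet{BH}, \citet{OG} write tied Adam in terms of an online
mean and variance. \citet{Zhou} show that $v_k\ge m_k^2$ for all gradient
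sequences exactly when $\beta_1=\beta_2$, and derive a scalar recursion for
$v_k/m_k^2$ in that case. Iterating their recursion gives another route to the
infinite-history version of our bound \eqref{eq:tied}. For general parameters,
Cauchy--Schwarz bounds the update from above \citep{XL,GT}. That bound is the peak
of our curve $\Phi_k$, and we do not claim it as new. It does not use the drift
and gives no lower bound, whereas we determine both ends of the range, on and
off the diagonal.

Adam has also been analyzed on particular signals. \citet{Ellis} compute its
response to one jump in magnitude. \citet{Bai} study geometrically decaying
gradients on degenerate polynomials, where $v_k$ decouples from $g_k^2$. This
decoupling is one of the two mechanisms behind our drift threshold. What we add
is that geometric signals are extremal among all signals with the same drift
bounds.

Our key estimate is a reverse Cauchy--Schwarz inequality. The classical ones,
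such as Cassels' inequality \citep[see][]{Dragomir}, constrain the values of a
sequence, while ours constrains consecutive ratios. We are not aware of an
earlier statement of it. Its proof combines two standard devices, an
exponentially fitted trapezoidal rule and the variation of switching times used
in bang-bang control.

\section{An Exact Law for Magnitude Lag in Adam}
\label{sec:theory}

We first compute Adam's response to a constant drift and show that it accounts
for every magnitude history. We then return to the flow, and finally treat
gradients that cross zero. All proofs are in the appendices.

\subsection{The Response Curve}

Adam acts on each coordinate separately, so we fix one, with gradients
$g_1,\dots,g_k$ and $k\ge2$. Let $\beta_1,\beta_2\in(0,1)$ and
$G_k(z)=\sum_{j=0}^{k-1}z^j$. The bias-corrected moments and the normalized
update are
\begin{equation}\label{eq:adam}
M_k=\frac{\sum_{j=0}^{k-1}\beta_1^j\,g_{k-j}}{G_k(\beta_1)},\qquad
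V_k=\frac{\sum_{j=0}^{k-1}\beta_2^j\,g_{k-j}^2}{G_k(\beta_2)},\qquad
R_k=\frac{M_k}{\sqrt{V_k}},
\end{equation}
with $R_k=0$ if $V_k=0$. Omitting bias correction or adding a stabilizer
$\varepsilon$ multiplies $R_k$ by an explicit factor (Remark~\ref{rem:eps}).

For nonzero gradients the \emph{drifts} are $\delta_i=\log|g_i/g_{i-1}|$,
$2\le i\le k$. A positive gradient with constant drift $\delta$ produces the
update
\begin{equation}\label{eq:Phi}
\Phi_k(\delta):=\frac{G_k(\beta_1e^{-\delta})}{G_k(\beta_1)}
\sqrt{\frac{G_k(\beta_2)}{G_k(\beta_2e^{-2\delta})}},
\end{equation}
which we call the \emph{response curve}. Let $\bar\ell_k(z)=zG_k'(z)/G_k(z)$ be
the mean age of a memory with weights $z^j$. It is strictly increasing in $z$,
because its derivative in $\log z$ is a variance. For $z<1$ it increases to
$\ell(z)=z/(1-z)$ as $k\to\infty$. We have $\Phi_k(0)=1$ and
$\Phi_k'(0)=\bar\ell_k(\beta_2)-\bar\ell_k(\beta_1)$, so the tangent at zero is
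the discrete form of the main term in \eqref{eq:source}. We write
\[
\ell_r=\ell(\beta_r),\qquad
\delta^\circ=\log\frac{\beta_2}{\beta_1},\qquad
\Lambda_c=\min\Bigl\{-\log\beta_1,\,-\tfrac12\log\beta_2\Bigr\}.
\]

\subsection{A Mean Value Theorem for the Normalized Update}

Multiplying the gradient of age $j$ by $(\beta_2/\beta_1)^j$ gives both sums in
\eqref{eq:adam} the same weights $(\beta_1^2/\beta_2)^j$. The problem then
becomes the following statement about sequences.

\begin{proposition}\label{prop:key}
Let $c>0$, $n\ge1$ and $\lambda_-\le\lambda_+$. For a positive sequence
$h=(h_0,\dots,h_n)$ put
\[
Q(h)=\frac{\bigl(\sum_{j=0}^n c^jh_j\bigr)^2}{\sum_{j=0}^n c^jh_j^2}.
\]
If $\log(h_j/h_{j-1})\in[\lambda_-,\lambda_+]$ for all $j$, then
$Q(h)=Q(1,e^{\lambda},\dots,e^{n\lambda})$ for some
$\lambda\in[\lambda_-,\lambda_+]$.
\end{proposition}

The difficulty is the lower bound when $\lambda_-<0<\lambda_+$. There $Q$ is not
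monotone in the ratios, and all $2^n$ patterns of fastest growth and fastest
decay are candidates for the minimum. We place these patterns in a family with
real switching times and show that no switch can occur at a minimizer. Undoing
the change of variables gives our main result.

\begin{theorem}[Mean value theorem for Adam]\label{thm:main}
Let $\beta_1,\beta_2\in(0,1)$ and $k\ge2$, and let $g_1,\dots,g_k$ be any nonzero
real numbers. There is $\delta^*\in[\min_i\delta_i,\max_i\delta_i]$, independent
of the signs of the $g_i$, such that
\begin{equation}\label{eq:main}
R_k=S_k\,\Phi_k(\delta^*),\qquad
S_k:=\frac{\sum_{j}\beta_1^j|g_{k-j}|\sign(g_{k-j})}{\sum_{j}\beta_1^j|g_{k-j}|}
\in[-1,1].
\end{equation}
In particular, $R_k=\sign(g_k)\,\Phi_k(\delta^*)$ if the sign does not change.
\end{theorem}

\begin{remark}
The theorem is pathwise, so it applies to the gradients Adam itself generates on
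any objective. It is sharp for every $k$, $\beta_1$, $\beta_2$ and every interval
of drifts, since each value of $\Phi_k$ on that interval is attained by an
exponential gradient.
\end{remark}

\paragraph{Optimality of tied memories.}
For $\Lambda>0$, let $\mathcal I_k(\Lambda)$ be the set of values of $|R_k|$ over
all gradient sequences of constant sign with $|\delta_i|\le\Lambda$. A sign method
would give the single point $1$. This set measures Adam's whole sensitivity to
magnitudes, without reference to a main term or a remainder.

\begin{corollary}\label{cor:range}
Let $\delta^\sharp$ be the point of $[-\Lambda,\Lambda]$ nearest to
$\delta^\circ$. Then
\begin{equation}\label{eq:range}
\mathcal I_k(\Lambda)=
\bigl[\min\{\Phi_k(-\Lambda),\Phi_k(\Lambda)\},\ \Phi_k(\delta^\sharp)\bigr].
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item[(i)] As $\Lambda\to0$, the largest distance from $1$ to a point of
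$\mathcal I_k(\Lambda)$ is
$|\bar\ell_k(\beta_2)-\bar\ell_k(\beta_1)|\Lambda+O(\Lambda^2)$. It is
$O(\Lambda^2)$ if and only if $\beta_1=\beta_2$.
\item[(ii)] For every $\beta_1$, $k$ and $\Lambda$, both endpoints of
$\mathcal I_k(\Lambda)$ move strictly outward as $\beta_2$ increases in
$[\beta_1,1)$.
\item[(iii)] The sets $\mathcal I_k(\Lambda)$ are bounded away from $0$ and
$\infty$ uniformly in $k$ if and only if $\Lambda<\Lambda_c$.
\item[(iv)] If $\beta_1=\beta_2=\beta$, then
$\mathcal I_k(\Lambda)=[\Phi_k(-\Lambda),1]$. For $\Lambda<\Lambda_c$, the best
bound valid for all these sequences and all $k$ is
\begin{equation}\label{eq:tied}
0\le1-R_k^2\le\frac{\beta\,(e^\Lambda-1)^2}{(1-\beta e^\Lambda)^2}.
\end{equation}
\end{enumerate}
\end{corollary}

Part (ii) shows that, for $\beta_2\ge\beta_1$, the worst-case advantage of the
diagonal survives all higher-order effects, including those of the first steps.

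\subsection{The Current Drift and the Adam Flow}

The rate $\delta^*$ depends on the whole history, while \eqref{eq:source} uses
the current drift. The next result bounds the cost of that replacement.

\begin{theorem}\label{thm:local}
Suppose that $|\delta_i|\le\Lambda<\Lambda_c$ and
$|\delta_i-\delta_{i-1}|\le\Lambda'$ for all $i$. Put
$z_+=\max\{\beta_1e^{\Lambda},\beta_2e^{2\Lambda}\}$ and
$z_-=\min\{\beta_1e^{-\Lambda},\beta_2e^{-2\Lambda}\}$. Then the rate in
Theorem~\ref{thm:main} satisfies
\begin{equation}\label{eq:local}
\Bigl|\log\frac{\Phi_k(\delta^*)}{\Phi_k(\delta_k)}\Bigr|
\le\Lambda'\bigl(\ell(z_+)^2-\ell(z_-)^2\bigr).
\end{equation}
For each pair $\beta_1\ne\beta_2$, the statement becomes false if the right side
is multiplied by any constant less than one.
\end{theorem}

The setting of \citet{FH} is the flow
\begin{equation}\label{eq:flow}
\tau_1m'=-m+g,\qquad \tau_2v'=-v+g^2,\qquad R=m/\sqrt v .
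\end{equation}
Its long-time response curve is
\[
\Psi(x):=\frac{\sqrt{1+2\tau_2x}}{1+\tau_1x}
=1+(\tau_2-\tau_1)x+\bigl(\tau_1^2-\tau_1\tau_2-\tfrac12\tau_2^2\bigr)x^2+O(x^3).
\]

\begin{theorem}\label{thm:flow}
Let $g$ be $C^1$ and nonzero on $[t_0,t_1]$, and let $\delta=g'/g$ satisfy
$|\delta|\le\Lambda<\min\{1/\tau_1,1/(2\tau_2)\}$. Let $m,v$ solve
\eqref{eq:flow} from any state with $v(t_0)\ge0$. For every $t\in(t_0,t_1]$ there
is a time $t^*\in[t_0,t]$ such that
\begin{equation}\label{eq:flowmvt}
R(t)=\sign(g(t))\,\Psi(\delta(t^*))\,\frac{1+\eta_1(t)}{\sqrt{1+\eta_2(t)}},
\end{equation}
where the transition terms obey
\begin{align*}
|\eta_1(t)|&\le\Bigl|\bigl(1+\tau_1\delta(t_0)\bigr)\frac{m(t_0)}{g(t_0)}-1\Bigr|
\,e^{-(1/\tau_1-\Lambda)(t-t_0)},\\
|\eta_2(t)|&\le\Bigl|\bigl(1+2\tau_2\delta(t_0)\bigr)\frac{v(t_0)}{g(t_0)^2}-1\Bigr|
\,e^{-(1/\tau_2-2\Lambda)(t-t_0)}.
\end{align*}
If $\delta$ is also $\Lambda'$-Lipschitz, then
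\begin{equation}\label{eq:flowlocal}
\Bigl|\log\frac{\Psi(\delta(t^*))}{\Psi(\delta(t))}\Bigr|
\le\Lambda'(\tau_+^2-\tau_-^2),
\end{equation}
with
$\tau_+=\max\{\frac{\tau_1}{1-\tau_1\Lambda},\frac{\tau_2}{1-2\tau_2\Lambda}\}$ and
$\tau_-=\min\{\frac{\tau_1}{1+\tau_1\Lambda},\frac{\tau_2}{1+2\tau_2\Lambda}\}$.
\end{theorem}

The bound on $\Lambda$ is the continuous form of $\Lambda<\Lambda_c$.
Remark~\ref{rem:fast} gives a version without it.

\paragraph{Consequences for the remainder.}
Let $\tau_*=\max\{\tau_1,\tau_2\}$. If $\tau_*\Lambda\le\frac14$ and
$|\eta_1|,|\eta_2|\le\frac12$, then Taylor's formula turns
\eqref{eq:flowmvt} and \eqref{eq:flowlocal} into \eqref{eq:source} with
\[
|E_R|\le C\bigl(\tau_*^2\Lambda^2+|\tau_2^2-\tau_1^2|\Lambda'
+\tau_*^3\Lambda\Lambda'+|\eta_1|+|\eta_2|\bigr),
\]
where $C$ is an absolute constant. Thus the leading curvature term is itself a
mismatch effect. When $\tau_1=\tau_2=\tau$, no bound on $\delta'$ is needed:
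the factor $\Psi(\delta(t^*))$ lies between
$\sqrt{1-2\tau\Lambda}/(1-\tau\Lambda)$ and $1$, and both values are attained.

\subsection{Magnitude Lag Across Sign Changes}

Theorem~\ref{thm:main} allows any signs, but a gradient close to zero creates
large drifts and a wide interval for $\delta^*$. To avoid this, write
$g_i=s_i\xi_i$, where $s_i>0$ is an envelope and the fluctuation $\xi_i$ may
vanish or change sign. Only the envelope needs a drift bound.

\begin{theorem}\label{thm:mean}
Let $s_1,\dots,s_k>0$ be deterministic with $|\log(s_i/s_{i-1})|\le\Lambda$, and
let $\delta^*$ be the rate that Theorem~\ref{thm:main} assigns to $s$. Let
$g_i=s_i\xi_i$ and $\alpha_r=1/k+2(e^{r\Lambda}/\beta_r-1)$ for $r=1,2$.
\begin{enumerate}
\item[(i)] Suppose that all sums of $\xi_i-\mu$ and of $\xi_i^2-1$ over
consecutive indices are at most $D$ in absolute value, and that $D\alpha_2<1$.
Then
\[
R_k=\Phi_k(\delta^*)\,\frac{\mu+e_1}{\sqrt{1+e_2}},\qquad |e_r|\le D\alpha_r.
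\]
\item[(ii)] Suppose that the $\xi_i$ are i.i.d.\ with $\E\xi_i=\mu$,
$\E\xi_i^2=1$ and $\Var(\xi_i^2)=\kappa<\infty$. Then
\[
\bigl|\E R_k-\mu\,\Phi_k(\delta^*)\bigr|
\le\Phi_k(\delta^\circ)\bigl(\kappa+\tfrac12\sqrt\kappa\bigr)\alpha_2 .
\]
\end{enumerate}
\end{theorem}

Part (i) covers every periodic fluctuation with mean $\mu$ and mean square one.
In the scaling that leads to the flow, $\beta_r=e^{-\Delta/\tau_r}$,
$\Lambda=O(\Delta)$ and $k\Delta$ is fixed. For fixed $D$ and $\kappa$, both errors
are then $O(\Delta)$, while $\Phi_k$ varies by order one. So the same curve
governs the mean motion, and the diagonal still removes its linear term.

The size of the update behaves differently. Let $(\sigma_i)_{i\in\mathbb Z}$ be a
stationary process with values $\pm1$. By Herglotz's theorem,
$\rho(j):=\E\sigma_0\sigma_j=\int e^{\mathrm ij\omega}\,dF(\omega)$ for a
probability measure $F$ on $(-\pi,\pi]$. If the gradient of age $j$ is
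$\sigma_{-j}e^{u_j}$, with $u$ deterministic, the mean square update with
infinite history is
\[
\mathcal E(u)=\frac{(1-\beta_1)^2\,
\E\bigl(\sum_{j\ge0}\beta_1^j\sigma_{-j}e^{u_j}\bigr)^2}
{(1-\beta_2)\sum_{j\ge0}\beta_2^je^{2u_j}} .
\]
Call $(\beta_1,\beta_2,\sigma)$ \emph{lag-free} if
$\partial\mathcal E/\partial u_j=0$ at $u=0$ for every $j\ge0$.

\begin{theorem}\label{thm:energy}
\begin{enumerate}
\item[(i)] Along the constant drift $u_j=-j\delta$,
\[
\frac{d}{d\delta}\log\sqrt{\mathcal E}\,\Big|_{\delta=0}=\ell_2-\ell_\sigma,
\qquad
\ell_\sigma:=\int\sum_{j\ge1}\beta_1^j\cos(j\omega)\,d\widetilde F(\omega),
\]
where $\widetilde F$ is the probability measure proportional to
$|1-\beta_1e^{\mathrm i\omega}|^{-2}dF$. We have $\ell_\sigma\le\ell_1$, with
equality if and only if $\sigma$ is almost surely constant in time.
\item[(ii)] The triple $(\beta_1,\beta_2,\sigma)$ is lag-free if and only if
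$\beta_2\le\beta_1$ and
\begin{equation}\label{eq:rho}
\rho(j)=\theta\Bigl(\frac{\beta_2}{\beta_1}\Bigr)^{j}\quad(j\ge1),\qquad
\theta:=\frac{(\beta_2-\beta_1^2)(1-\beta_2)}{\beta_2\,(1-2\beta_2+\beta_1^2)} .
\end{equation}
Such a process exists whenever $\beta_1^2\le\beta_2\le\beta_1$.
\end{enumerate}
\end{theorem}

On the diagonal, \eqref{eq:rho} says $\rho\equiv1$. In this model, sign stability
is therefore necessary for tied memories to cancel the lag in the mean square.
For independent fair signs the cancellation occurs at $\beta_2=\beta_1^2$, where
$\mathcal E$ does not depend on $u$ at all. No pair with $\beta_2>\beta_1$ is ever
lag-free.

\section{Quantitative Signatures of the Response Curve}

Table~\ref{tab:range} evaluates \eqref{eq:range} for magnitudes that change by
at most about one percent per step. It compares the result with the first-order
prediction $1\pm(\ell_2-\ell_1)\Lambda$ and with the Cauchy--Schwarz upper bound
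$\Phi_k(\delta^\circ)$. The entries come from the closed formulas, not from
training runs.

\begin{table}[ht]
\centering
\caption{Range of $|R_k|$ under constant sign, for $\Lambda=0.01$ and
$k\to\infty$.}
\label{tab:range}
\begin{tabular}{lcccc}
\toprule
$(\beta_1,\beta_2)$ & $\Lambda_c$ & First order & Cauchy--Schwarz & Exact endpoints\\
\midrule
$(0.9,0.9)$   & $0.0527$ & $[1,\,1]$       & $1$     & $[0.994,\,1]$\\
$(0.9,0.95)$  & $0.0256$ & $[0.9,\,1.1]$   & $1.165$ & $[0.863,\,1.077]$\\
$(0.9,0.99)$  & $0.0050$ & $[0.1,\,1.9]$   & $2.345$ & $[0,\,1.579]$\\
$(0.9,0.999)$ & $0.0005$ & $[-8.9,\,10.9]$ & $7.270$ & $[0,\,4.184]$\\
\bottomrule
\end{tabular}
\end{table}

With tied memories, every such history keeps the update within $0.6\%$ of the
sign at every step. With the default parameters, the same class of histories can
drive the update toward zero or above four. The first-order formula is
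uninformative there, since the threshold $\Lambda_c$ is only $0.05\%$ per step.

\section{Conclusions}

Adam's response to any history of gradient magnitudes equals its response to one
exponential whose rate lies within the observed range. The magnitude-lag term is
the tangent to the resulting curve. The full curve gives the exact worst case,
which the diagonal minimizes among $\beta_2\ge\beta_1$. When signs change, the
diagonal continues to cancel the lag in the mean update, while the cancellation
in the mean square moves to $\beta_2<\beta_1$ if it occurs at all.

\section*{AI Use Statement}

This paper, including its proofs, was written by an AI system. The proofs have
not been machine-checked.

\appendix
\section*{Future Work}

The probabilistic results treat the envelope as given, whereas in training it
depends on earlier noise through the parameters. Including this feedback remains
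open. A second question is whether Theorem~\ref{thm:main} has an analogue when
several coordinates share one second moment. Finally, our results describe the
update and make no claim about the loss that a given pair $(\beta_1,\beta_2)$
reaches.

\section{Technical Details for the Mean Value Theorem}

We begin with a quadrature rule that converts the sums in $Q$ into integrals
without error. We then prove a monotonicity property of a single exponential
piece, and use it to exclude switches.

\subsection{From Sums to Integrals}

\begin{lemma}\label{lem:w}
For $a<b$ let $w(a,b)=\int_0^1\frac{e^{br}-e^{ar}}{e^b-e^a}\,dr>0$.
\begin{enumerate}
\item[(i)] For $z\in\{a,b\}$ we have
$\int_0^1e^{zr}dr=w(-b,-a)+w(a,b)e^z$ and $z\,w(a,b)<1$.
\item[(ii)] For $p,q>0$ we have
$-p<\dfrac1{w(a-p,b+q)}-\dfrac1{w(a,b)}<q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The functions
\[
f_0(r)=\frac{e^{-a(1-r)}-e^{-b(1-r)}}{e^{-a}-e^{-b}},\qquad
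f_1(r)=\frac{e^{br}-e^{ar}}{e^b-e^a}
\]
lie in the span of $e^{ar}$ and $e^{br}$. Their values at $r=0,1$ are $(1,0)$ and
$(0,1)$. Hence they form a basis of that span and $e^{zr}=f_0(r)+e^zf_1(r)$.
Integrating gives the identity. For $z>0$ it implies $w(a,b)e^z<(e^z-1)/z$, so
$zw(a,b)<1$. For $z\le0$ this inequality is trivial.

(ii) The number $w(a,b)$ is the slope of the chord between $e^a$ and $e^b$ of the
concave function $x\mapsto\int_0^1x^r\,dr$. It is therefore nonincreasing in each
argument, and both partial derivatives of $1/w$ are nonnegative. Next, with
$d=(b-a)/2$,
\[
w(a,b)=\int_0^1f(r)\,dr,\qquad
f(r):=f_1(1-r)=e^{-r(a+b)/2}\,\frac{\sinh((1-r)d)}{\sinh d}.
\]
The function $f$ is log-concave on $[0,1)$ and $f(0)=1$, so
$f(r+r')\le f(r)f(r')$ on the triangle $T=\{r,r'\ge0,\ r+r'\le1\}$. Thus
\[
-(\partial_a+\partial_b)w=\int_0^1rf(r)\,dr=\iint_Tf(r+r')\,dr\,dr'
\le\iint_Tf(r)f(r')\,dr\,dr'<w^2 .
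\]
This says $(\partial_a+\partial_b)(1/w)<1$, so each partial derivative of $1/w$
lies in $[0,1)$. Lowering $a$ by $p$ changes $1/w$ by an amount in $(-p,0]$, and
then raising $b$ by $q$ changes it by an amount in $[0,q)$.
\end{proof}

\begin{lemma}\label{lem:piece}
Let $\gamma\in\mathbb R$, $p,q>0$ and $\lambda\in\{-p,q\}$, and put $a=\gamma-p$,
$b=\gamma+q$. Let $(X_0,Y_0)$ be either $(0,0)$ or $(w(a,b),w(a-p,b+q))$, and
define
\[
X(l)=X_0e^{-(\gamma+\lambda)l}+\int_0^le^{-(\gamma+\lambda)r}dr,\qquad
Y(l)=Y_0e^{-(\gamma+2\lambda)l}+\int_0^le^{-(\gamma+2\lambda)r}dr .
\]
Then $\lambda Y(l)/X(l)$ is strictly decreasing for $l>0$.
\end{lemma}

\begin{proof}
If $X_0=Y_0=0$, then $\lambda Y/X$ is the average over $[0,l]$ of the strictly
decreasing function $\lambda e^{-\lambda r}$ against a fixed positive weight, and
the claim follows.

In the other case, use $X'=1-(\gamma+\lambda)X$ and $Y'=1-(\gamma+2\lambda)Y$.
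Since $\gamma+\lambda\in\{a,b\}$, Lemma~\ref{lem:w}(i) gives
$X'(l)=(1-(\gamma+\lambda)X_0)e^{-(\gamma+\lambda)l}>0$. Put
\[
Z:=\lambda\Bigl(\log\frac YX\Bigr)'=\lambda\Bigl(\frac1Y-\frac1X-\lambda\Bigr).
\]
By Lemma~\ref{lem:w}(ii), $Z(0)<0$ for both values of $\lambda$. At a zero of $Z$
we have $Y'/Y=X'/X$ and $1/Y-1/X=\lambda$, so
\[
Z'=\lambda\frac{X'}X\Bigl(\frac1X-\frac1Y\Bigr)=-\lambda^2\frac{X'}X<0 .
\]
A first zero would require $Z'\ge0$. Hence $Z<0$ on $[0,\infty)$.
\end{proof}

\subsection{Extremality of Geometric Sequences}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
By homogeneity, $Q$ is a continuous function of the slopes
$\lambda_j=\log(h_j/h_{j-1})$ on the cube $[\lambda_-,\lambda_+]^n$. By the
intermediate value theorem, it suffices to show that its maximum and minimum are
attained at points with equal slopes.

\step{Step 1: variation of one slope.}
For a block $I$ of indices, let $A_I=\sum_Ic^ih_i$, $B_I=\sum_Ic^ih_i^2$ and
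$H_I=B_I/A_I$. Thus $H_I$ is a weighted mean of $h$ over $I$. Increasing
$\lambda_j$ rescales $h$ on $I^+=\{j,\dots,n\}$ and fixes it on
$I^-=\{0,\dots,j-1\}$. With $I=I^-\cup I^+$,
\begin{equation}\label{eq:var}
\frac{\partial\log Q}{\partial\lambda_j}
=2\Bigl(\frac{A_{I^+}}{A_I}-\frac{B_{I^+}}{B_I}\Bigr)
=\frac{2A_{I^-}A_{I^+}}{A_IB_I}\,(H_{I^-}-H_{I^+}).
\end{equation}
If $\lambda_-\ge0$, then $h$ is nondecreasing and every such derivative is
nonpositive. If $\lambda_+\le0$, every such derivative is nonnegative. In both
cases the extrema are at the two vertices with equal slopes.

Assume from now on that $\lambda_-=-p<0<q=\lambda_+$. By Cauchy--Schwarz, the
maximum is attained when all slopes are zero. As $\lambda_j$ increases, $H_{I^+}$
increases and $H_{I^-}$ is fixed, so \eqref{eq:var} can change sign only from
positive to negative. The minimum in each slope is therefore at an endpoint.
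Hence $Q$ attains its minimum at a vertex, where every slope is $-p$ or $q$.

\step{Step 2: relaxation to real switching times.}
Let $\mathcal U$ be the set of continuous functions $u$ on $[0,n]$ with $u(0)=0$
that have at most $n$ linear pieces, each of slope $-p$ or $q$. It is compact in
the uniform norm, being a continuous image of two simplices of piece lengths. Put
$\gamma=\log c$, $a=\gamma-p$, $b=\gamma+q$, and
\[
\varphi_1(r)=e^{\gamma r+u(r)},\qquad \varphi_2(r)=e^{\gamma r+2u(r)} .
\]
For the rest of the proof, $I$ denotes a closed subinterval of $[0,n]$ of
positive length, and we redefine
\begin{align*}
A_I&=\int_I\varphi_1+\mathbf 1_{0\in I}\,w(a,b)\,\varphi_1(0)
+\mathbf 1_{n\in I}\,w(-b,-a)\,\varphi_1(n),\\
B_I&=\int_I\varphi_2+\mathbf 1_{0\in I}\,w(a-p,b+q)\,\varphi_2(0)
+\mathbf 1_{n\in I}\,w(-b-q,-a+p)\,\varphi_2(n).
\end{align*}
Both are additive when an interval is cut at an interior point. Set
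$H_I=B_I/A_I$ and $Q_I=A_I^2/B_I$.

Suppose that $u$ is the linear interpolant of $\log(h_j/h_0)$ for a vertex $h$.
On each $[j,j+1]$, the function $\log\varphi_1$ has slope $a$ or $b$, so
Lemma~\ref{lem:w}(i) gives
$\int_j^{j+1}\varphi_1=w(-b,-a)\varphi_1(j)+w(a,b)\varphi_1(j+1)$. Summing over
$j$,
\[
A_{[0,n]}=\bigl(w(a,b)+w(-b,-a)\bigr)\sum_{j=0}^nc^jh_j/h_0 .
\]
The same argument applies to $B_{[0,n]}$, since $\log\varphi_2$ has slopes $a-p$
and $b+q$. Therefore $Q_{[0,n]}=K\,Q(h)$, with the same constant $K>0$ for all
vertices. It remains to prove that a minimizer of $Q_{[0,n]}$ on $\mathcal U$ is
linear.

\step{Step 3: balance at a minimizer.}
Suppose that a minimizer has $N\ge2$ maximal linear pieces, with endpoints
$0=r_0<r_1<\dots<r_N=n$. Let $\lambda$ and $\lambda'$ be the slopes to the left
and right of an interior breakpoint $r_i$. Moving $r_i$ alone keeps $u$ in
$\mathcal U$. It fixes $u$ on the left and shifts $u$ on the right at rate
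$\lambda-\lambda'$. For a fixed interval $I=[0,r]$ with $r>r_i$, cut at $r_i$ into
$I^-$ and $I^+$, the computation in \eqref{eq:var} gives
\begin{equation}\label{eq:switch}
\frac{\partial\log Q_I}{\partial r_i}
=(\lambda-\lambda')\,\frac{2A_{I^-}A_{I^+}}{A_IB_I}\,(H_{I^-}-H_{I^+}).
\end{equation}
For $I=[0,n]$ this vanishes by minimality. Hence $B_{[0,r_i]}=H\,A_{[0,r_i]}$ for
$1\le i\le N$, where $H=H_{[0,n]}$. By subtraction, every piece $P$ has $H_P=H$.

Now let $I=[0,r_2]$ and $J=[r_2,n]$, with the convention $Q_J=0$ if $N=2$. For
every function in $\mathcal U$, Cauchy--Schwarz gives
\begin{equation}\label{eq:sub}
Q_{[0,n]}\le Q_I+Q_J .
\end{equation}
At the minimizer both sides equal $A_{[0,n]}/H$. Moving $r_1$ only adds a constant
to $u$ on $J$, which does not change $Q_J$. By \eqref{eq:sub}, the position of
$r_1$ must therefore be a local minimum of $Q_I$.

\step{Step 4: a balanced switch is a strict maximum.}
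Let $\lambda,\lambda'$ be the slopes of the first two pieces. They have opposite
signs. Let $r_1$ vary in $(0,r_2)$. In the notation of Lemma~\ref{lem:piece}, with
the nonzero initial values,
\[
A_{[0,r_1]}=\varphi_1(r_1)X(r_1),\qquad B_{[0,r_1]}=\varphi_2(r_1)Y(r_1).
\]
So $\lambda e^{-u(r_1)}H_{[0,r_1]}$ is strictly decreasing in $r_1$.

For the second piece, apply the lemma with $(\gamma,p,q,\lambda)$ replaced by
$(-\gamma,q,p,-\lambda')$ and with $l=r_2-r_1$. The pair $(a,b)$ becomes
$(-b,-a)$, so the nonzero initial values are exactly the weights placed at $n$ in
Step~2. Use those values if $r_2=n$, and $(0,0)$ otherwise. The ratio $Y(l)/X(l)$
then equals $e^{-u(r_1)}H_{[r_1,r_2]}$. Since $-\lambda'$ has the sign of
$\lambda$, the quantity $\lambda e^{-u(r_1)}H_{[r_1,r_2]}$ is strictly increasing
in $r_1$.

It follows that $\lambda e^{-u(r_1)}(H_{[0,r_1]}-H_{[r_1,r_2]})$ is strictly
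decreasing in $r_1$. By \eqref{eq:switch} it has the sign of
$\partial\log Q_I/\partial r_1$, and by Step~3 it vanishes at the minimizer. That
position is thus a strict local maximum of $Q_I$, which contradicts Step~3. Hence
$N=1$.
\end{proof}

\subsection{The Normalized Update and Its Range}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R_k^+$ be the update produced by $|g_1|,\dots,|g_k|$, so that
$R_k=S_kR_k^+$. Put $n=k-1$, $c=\beta_1^2/\beta_2$ and
$h_j=(\beta_2/\beta_1)^j|g_{k-j}|$. Then $c^jh_j=\beta_1^j|g_{k-j}|$ and
$c^jh_j^2=\beta_2^jg_{k-j}^2$. Hence
\[
(R_k^+)^2=\frac{G_k(\beta_2)}{G_k(\beta_1)^2}\,Q(h),\qquad
\log\frac{h_j}{h_{j-1}}=\delta^\circ-\delta_{k-j+1}.
\]
A constant slope $\lambda$ corresponds to the constant drift
$\delta^\circ-\lambda$. Proposition~\ref{prop:key} therefore gives
$R_k^+=\Phi_k(\delta^*)$ with $\delta^*$ in the stated interval.
\end{proof}

Under the same substitution, Step~1 shows that $\Phi_k$ is nondecreasing on
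$(-\infty,\delta^\circ]$ and nonincreasing on $[\delta^\circ,\infty)$.
Cauchy--Schwarz gives $|R_k|\le\Phi_k(\delta^\circ)$ for all real gradients.

\begin{proof}[Proof of Corollary~\ref{cor:range}]
Theorem~\ref{thm:main} gives $\mathcal I_k(\Lambda)=\Phi_k([-\Lambda,\Lambda])$,
and the shape of $\Phi_k$ gives \eqref{eq:range}. Part (i) follows from the value
of $\Phi_k'(0)$.

\step{Step 1: the threshold.}
If $|\delta|\le\Lambda<\Lambda_c$, the four sums in \eqref{eq:Phi} lie between $1$
and a constant independent of $k$ and $\delta$. At $\delta=-\Lambda_c$, the
arguments $\beta_1e^{-\delta}$ and $\beta_2e^{-2\delta}$ are at most one, and at
least one equals one. Since $G_k(1)=k$, the value $\Phi_k(-\Lambda_c)$ has order
$k$, $k^{1/2}$ or $k^{-1/2}$. This proves (iii).

\step{Step 2: the diagonal.}
Let $\psi_k(x)=\log G_k(e^x)$. Differentiation gives
\[
\psi_k''(x)=\frac1{4\sinh^2(x/2)}-\frac{k^2}{4\sinh^2(kx/2)}
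=\int_1^k\frac y2\,\chi\Bigl(\frac{xy}2\Bigr)dy,
\]
where, by the partial fraction expansion of $\coth$,
\[
\chi(y):=\frac{y\coth y-1}{\sinh^2y}
=\Bigl(\frac y{\sinh y}\Bigr)^2\sum_{j\ge1}\frac2{y^2+\pi^2j^2}.
\]
Values at zero are taken by continuity. The function $\chi$ is positive, even and
decreasing in $|y|$. So $\psi_k''$ is even, decreasing in $|x|$ and increasing in
$k$. For $\beta_1=\beta_2=\beta$,
\[
-2\log\Phi_k(\pm\Lambda)
=\int_0^\Lambda\!\!\int_0^\Lambda\psi_k''\bigl(\log\beta\mp(r+r')\bigr)\,dr\,dr' .
\]
As $\log\beta<0$, this gives $\Phi_k(-\Lambda)\le\Phi_k(\Lambda)$. It also shows
that $\Phi_k(-\Lambda)$ decreases in $k$. For $\Lambda<\Lambda_c$, its square tends
to
\[
\frac{(1-\beta)(1-\beta e^{2\Lambda})}{(1-\beta e^\Lambda)^2}
=1-\frac{\beta(e^\Lambda-1)^2}{(1-\beta e^\Lambda)^2}.
\]
Since $\delta^\circ=0$ here, (iv) follows.

\step{Step 3: monotonicity in $\beta_2$.}
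We have
\[
\frac{\partial\log\Phi_k(\delta)}{\partial\log\beta_2}
=\tfrac12\bigl(\bar\ell_k(\beta_2)-\bar\ell_k(\beta_2e^{-2\delta})\bigr),
\]
which has the sign of $\delta$. Together with Step~2, this shows that for
$\beta_2\ge\beta_1$ the lower endpoint is $\Phi_k(-\Lambda)$ and is strictly
decreasing in $\beta_2$. For $\beta_2>\beta_1$ the upper endpoint is attained at
$\delta^\sharp>0$, so it is strictly increasing. It exceeds the diagonal value $1$
because $\Phi_k'(0)>0$. This proves (ii).
\end{proof}

\section{Technical Details for the Current Drift and the Flow}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We regard $\Phi_k(\delta^*)=R_k^+$ as a function of the drifts.

\step{Step 1: sensitivity to one drift.}
For $r=1,2$, let $\nu_r$ be the probability vector on $\{0,\dots,k-1\}$
proportional to $\beta_r^j|g_{k-j}|^r$. With $g_k$ fixed, increasing
$\delta_{k-j+1}$ shrinks all gradients of age at least $j$ by a common factor.
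Hence
\begin{equation}\label{eq:tails}
\frac{\partial\log R_k^+}{\partial\delta_{k-j+1}}
=\sum_{i\ge j}\nu_{2,i}-\sum_{i\ge j}\nu_{1,i},\qquad 1\le j\le k-1 .
\end{equation}
Let $J_z$ have the law $z^j/G_k(z)$ on $\{0,\dots,k-1\}$. Consecutive ratios of
$\nu_r$ lie in $[z_-,z_+]$, so $\nu_{r,j}/z_+^j$ is nonincreasing and
$\nu_{r,j}/z_-^j$ is nondecreasing. Both sums in \eqref{eq:tails} therefore lie
between $\mathbb P(J_{z_-}\ge j)$ and $\mathbb P(J_{z_+}\ge j)$.

\step{Step 2: integration.}
Integrate \eqref{eq:tails} along the segment from $(\delta_k,\dots,\delta_k)$ to
the actual drifts. The segment stays in $[-\Lambda,\Lambda]^{k-1}$, and
$|\delta_{k-j+1}-\delta_k|\le(j-1)\Lambda'$. So the left side of \eqref{eq:local}
is at most $\Lambda'(C_k(z_+)-C_k(z_-))$, where
\[
C_k(z):=\sum_{j\ge1}(j-1)\,\mathbb P(J_z\ge j)=\E\binom{J_z}2 .
\]

\step{Step 3: removal of the horizon.}
For $z<1$, a geometric variable on $\{0,1,\dots\}$ with ratio $z$ can be written
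as $J_z+kN_z$, where $N_z$ is independent of $J_z$ and geometric with ratio $z^k$.
Since $\E\binom{J_z+kN_z}2=\ell(z)^2$,
\[
\ell(z)^2-C_k(z)=k\,\E J_z\,\E N_z+\E\binom{kN_z}2 .
\]
The right side is nondecreasing in $z$. Hence
$C_k(z_+)-C_k(z_-)\le\ell(z_+)^2-\ell(z_-)^2$, which proves \eqref{eq:local}.

\step{Step 4: sharpness.}
Take $\delta_{k-j+1}=(j-1)\Lambda'$ and $\Lambda=k\Lambda'$. By \eqref{eq:tails},
as $\Lambda'\to0$ the ratio of the two sides of \eqref{eq:local} tends to
$|C_k(\beta_2)-C_k(\beta_1)|/|\ell_2^2-\ell_1^2|$. This tends to $1$ as
$k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Extend $g$ to $r<t_0$ by $g(r)=g(t_0)e^{\delta(t_0)(r-t_0)}$. This adds no new
values of the drift and preserves its Lipschitz constant. Define
\[
m^\circ(t)=\frac1{\tau_1}\int_0^\infty e^{-r/\tau_1}g(t-r)\,dr,\qquad
v^\circ(t)=\frac1{\tau_2}\int_0^\infty e^{-r/\tau_2}g(t-r)^2\,dr .
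\]
The integrals converge because $|g(t-r)|\le|g(t)|e^{\Lambda r}$.

\step{Step 1: sampling.}
Fix $t$. Let $\Delta=k^{-1/2}$, $\beta_r=e^{-\Delta/\tau_r}$ and
$g_i=g(t-(k-i)\Delta)$. Each $\delta_i/\Delta$ is an average of $\delta$, so it
lies in the compact interval $\delta([t_0,t])$. As $k\to\infty$, dominated
convergence gives $M_k\to m^\circ(t)$ and $V_k\to v^\circ(t)$. Also
$\Delta\,G_k(e^{-\Delta y})\to1/y$ locally uniformly in $y>0$, so
$\Phi_k(\Delta x)\to\Psi(x)$ uniformly for $|x|\le\Lambda$. By
Theorem~\ref{thm:main} and compactness,
\[
m^\circ(t)/\sqrt{v^\circ(t)}=\sign(g(t))\,\Psi(\delta(t^*))
\quad\text{for some }t^*\in[t_0,t].
\]
In the Lipschitz case, Theorem~\ref{thm:local} applies with the bounds
$\Lambda\Delta$ and $\Lambda'\Delta^2$. Since $\delta_k/\Delta\to\delta(t)$ and
$\Delta\,\ell(z_\pm)\to\tau_\pm$, it gives \eqref{eq:flowlocal} in the limit.

\step{Step 2: the initial state.}
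Put $\eta_1=m/m^\circ-1$ and $\eta_2=v/v^\circ-1$. As $v(t)>0$ for $t>t_0$, this
gives \eqref{eq:flowmvt}. Both $m$ and $m^\circ$ solve the first equation in
\eqref{eq:flow}, so
\[
m(t)-m^\circ(t)=\bigl(m(t_0)-m^\circ(t_0)\bigr)e^{-(t-t_0)/\tau_1}.
\]
The drift bound gives $|g(t-r)|\ge e^{-\Lambda(t-t_0)}|g(t_0-r)|$, and hence
$|m^\circ(t)|\ge e^{-\Lambda(t-t_0)}|m^\circ(t_0)|$. Since
$m^\circ(t_0)=g(t_0)/(1+\tau_1\delta(t_0))$, the bound on $\eta_1$ follows. The
bound on $\eta_2$ is the same argument for $g^2$, whose drift is $2\delta$.
\end{proof}

\begin{remark}[Drifts of any size]\label{rem:fast}
Let $g$ be $C^1$ and nonzero on $[t_0,t]$, with no bound on $\delta$, and let
$T=t-t_0>0$. Let $\tilde m,\tilde v$ solve \eqref{eq:flow} from the zero state.
Sampling as in Step~1 with $\Delta=T/k$ gives, for some $t^*\in[t_0,t]$,
\[
\frac{\tilde m(t)}{\sqrt{\tilde v(t)}}=\sign(g(t))\,\Psi_T(\delta(t^*)),\qquad
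\Psi_T(x):=\frac{\tau_1^{-1}\int_0^Te^{-(1/\tau_1+x)r}dr}
{\bigl(\tau_2^{-1}\int_0^Te^{-(1/\tau_2+2x)r}dr\bigr)^{1/2}} .
\]
So \eqref{eq:flowmvt} holds for every initial state with $\Psi_T$ in place of
$\Psi$, $\eta_1=e^{-T/\tau_1}m(t_0)/\tilde m(t)$ and
$\eta_2=e^{-T/\tau_2}v(t_0)/\tilde v(t)$. This covers every trajectory admitted in
\eqref{eq:source}.
\end{remark}

\begin{remark}[Raw moments and positive $\varepsilon$]\label{rem:eps}
Without bias correction, $R_k$ is multiplied by
$(1-\beta_1^k)/\sqrt{1-\beta_2^k}$. With a stabilizer, it is multiplied by
$\sqrt{V_k}/(\sqrt{V_k}+\varepsilon)$. If $|\delta_i|\le\Lambda$, Jensen's
inequality gives $V_k\ge g_k^2e^{-2\Lambda\ell_2}$, so this last factor lies in
$[1-\varepsilon e^{\Lambda\ell_2}/|g_k|,\,1]$.
\end{remark}

\section{Technical Details for Sign-Changing Gradients}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Let $\nu_r$ be the probability vector proportional to $\beta_r^js_{k-j}^r$, and put
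\[
U=\sum_j\nu_{1,j}\,\xi_{k-j},\qquad Z=\sum_j\nu_{2,j}\,\xi_{k-j}^2 .
\]
Theorem~\ref{thm:main}, applied to $s$, gives
\begin{equation}\label{eq:env}
R_k\sqrt Z=\Phi_k(\delta^*)\,U ,
\end{equation}
where both sides vanish if $Z=0$.

\step{Step 1: the weights.}
Let $z=\beta_re^{-r\Lambda}$. Consecutive ratios of $\nu_r$ lie in $[z,1/z]$, so
$\sum_j|\nu_{r,j+1}-\nu_{r,j}|\le1/z-1$. For every $i$ we also have
$1\ge\nu_{r,i}\sum_jz^{|j-i|}\ge\nu_{r,i}G_k(z)$. Since
$1/G_k(z)=1-z+z^k/G_k(z)\le1-z+1/k$,
\begin{equation}\label{eq:weights}
\max_j\nu_{r,j}+\sum_{j=0}^{k-2}|\nu_{r,j+1}-\nu_{r,j}|\le\alpha_r .
\end{equation}
Under the hypothesis of (i), summation by parts now gives $|U-\mu|\le D\alpha_1$
and $|Z-1|\le D\alpha_2$. With \eqref{eq:env}, this proves (i).

\step{Step 2: independent fluctuations.}
For $x\ge0$,
\[
1=x-\tfrac12x(x^2-1)+\tfrac12(x-1)^2(x+2),\qquad
0\le\tfrac12(x-1)^2(x+2)\le(x^2-1)^2 .
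\]
Take $x=\sqrt Z$, multiply by $R_k$, and use \eqref{eq:env}. We have $\E U=\mu$ and
$\E Z=1$, and both $|R_k|$ and $\Phi_k(\delta^*)$ are at most
$\Phi_k(\delta^\circ)$. Taking expectations,
\[
|\E R_k-\mu\Phi_k(\delta^*)|
\le\Phi_k(\delta^\circ)\bigl(\tfrac12|\Cov(U,Z)|+\Var Z\bigr).
\]
By independence and \eqref{eq:weights},
$\Var Z=\kappa\sum_j\nu_{2,j}^2\le\kappa\alpha_2$ and
$|\Cov(U,Z)|=|\Cov(\xi_1,\xi_1^2)|\sum_j\nu_{1,j}\nu_{2,j}\le\sqrt\kappa\,\alpha_2$.
This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
We first treat a constant drift and then general perturbations.

\step{Step 1: constant drift.}
For $u_j=-j\delta$ with $|\delta|$ small, the spectral representation gives
\[
\mathcal E=\frac{(1-\beta_1)^2(1-\beta_2e^{-2\delta})}{1-\beta_2}
\int\frac{dF(\omega)}{|1-\beta_1e^{-\delta+\mathrm i\omega}|^2}.
\]
At $\delta=0$, the logarithmic derivative of the first factor is $2\ell_2$, and
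that of the integrand is $-2\sum_{j\ge1}\beta_1^j\cos(j\omega)$. This gives the
formula in (i). The series is at most $\ell_1$, with equality only at $\omega=0$.
So $\ell_\sigma=\ell_1$ exactly when $F$ is concentrated at $0$. This means
$\rho\equiv1$, that is, $\sigma$ is almost surely constant in time.

\step{Step 2: the lag-free condition.}
Put $\zeta=\beta_2/\beta_1$ and $c_j=\sum_{i\ge0}\beta_1^i\rho(i-j)$. Step~1 shows
$\mathcal E(0)>0$, and
\[
\frac12\frac{\partial\log\mathcal E}{\partial u_j}(0)
=\frac{\beta_1^jc_j}{\sum_i\beta_1^ic_i}-(1-\beta_2)\beta_2^j .
\]
Both terms on the right sum to one over $j$. So the triple is lag-free exactly
when $c_j=c_0\zeta^j$ for all $j\ge0$. By definition,
\begin{equation}\label{eq:c}
c_0=1+\sum_{j\ge1}\beta_1^j\rho(j),\qquad c_j=\rho(j)+\beta_1c_{j-1}\quad(j\ge1).
\end{equation}
If $c_j=c_0\zeta^j$, the second relation gives
$\rho(j)=c_0(\zeta-\beta_1)\zeta^{j-1}$. The first then gives
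$c_0(1-2\beta_2+\beta_1^2)=1-\beta_2$, so $c_0\ne0$. Since $(c_j)$ is bounded,
$\zeta\le1$. Substituting $c_0$ gives \eqref{eq:rho}.

Conversely, let $\beta_2\le\beta_1$, so that
$1-2\beta_2+\beta_1^2\ge(1-\beta_1)^2>0$, and assume \eqref{eq:rho}. The first
relation in \eqref{eq:c} gives $c_0=(1-\beta_2)/(1-2\beta_2+\beta_1^2)$. The second
then gives $c_j=c_0\zeta^j$ by induction.

\step{Step 3: existence.}
Let $\beta_1^2\le\beta_2\le\beta_1$. Then $\theta\ge0$ and
\[
1-\theta=\frac{\beta_1^2-\beta_2^2}{\beta_2(1-2\beta_2+\beta_1^2)}\ge0 .
\]
Take the symmetric stationary Markov chain on $\{\pm1\}$ that flips with
probability $(1-\zeta)/2$, and multiply it by an independent i.i.d.\ sequence of
signs with mean $\sqrt\theta$. The product has $\rho(j)=\theta\zeta^j$ for
$j\ge1$.
\end{proof}

\end{document}
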